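# BOUNDED RESPONSE SPAN DOES NOT ENSURE STATIONARY EQUILIBRIA IN COUNTABLE-STATE ROBUST AVERAGE-REWARD MARKOV GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A finite distributionally robust average-reward Markov game has a stationary Nash equilibrium whenever its uniform optimal-response span $H_{\mathrm R}$ is finite. We show that this theorem fails on countable state spaces, even approximately. We construct two-player, two-action, turn-based games with $H_{\mathrm R}=1$ in which every stationary profile has Nash gap at least a constant $c_0>0$. Every profile with period $T$ has gap at least $c_0/T$, and this order is tight. The construction works for reverse-KL, Hellinger and reverse-Pearson balls with any one common nontrivial radius. It also works for total-variation balls whose radius differs at a single state. In contrast, stationary equilibria exist under total variation when each player's radius is a positive constant, and under forward KL or Pearson ambiguity when $H_{\mathrm R}<\infty$.

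## 1 INTRODUCTION

Long-run average reward is the usual criterion for queues and other systems that never terminate. Such systems often have countably many states. Without ambiguity this causes little difficulty for equilibrium theory: stationary equilibria exist under discounting, and under average reward with suitable recurrence (Federgruen, 1978).

For distributionally robust Markov games (DR-MGs), the standard stationary existence results assume finitely many states (Kardeş et al., 2011; Roch & Wang, 2026). Anonymous (2027) reduces the average-reward hypotheses to one condition, $H_{\mathrm R}<\infty$. That paper also verifies the condition for total-variation (TV), reverse-KL, Hellinger and reverse-Pearson balls of positive radius. Neither these span bounds nor its discounted-to-average reduction involves the number of states. This suggests a question: *does bounded response span ensure a stationary equilibrium, or at least an approximate one, when the state space is countable?*

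The answer depends on the divergence. Our contributions are as follows.

**Nonexistence at the smallest span.** For each of the four divergences above, we construct a countable-state game with $H_{\mathrm R}=1$ and no stationary $\varepsilon$-equilibrium for small $\varepsilon$ (Theorem 3.1). TV requires one state with a different radius, while the other three work with a common radius. The cause is nature's ability to move probability to any state, which is also what bounds the span.

**The boundary of existence.** The finite-state theorem does extend to tight ambiguity sets, including forward-KL and Pearson balls. It also extends to TV with a constant positive radius for each player (Theorem 4.1). This answers the question for all six divergences named in Anonymous (2027).

**The cost of a finite clock.** In our games, the smallest Nash gap among $T$-periodic profiles is $\Theta(1/T)$. An unbounded clock gives an exact equilibrium (Theorem 5.1).

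## 2 Problem Formulation and Preliminaries

**Games and profiles.** The state space $\mathcal S$ is countable. There are finitely many players and actions, and rewards $r_i(s,\boldsymbol a)$ lie in $[0,1]$. A *Markov profile* $\pi=(\pi_t)$ specifies independent mixed actions for each time and state. It is *$T$-periodic* if $\pi_{t+T}=\pi_t$, and *stationary* if $T=1$. A game is *turn-based* if at most one player's action matters at each state.

**Robust average reward.** Player $i$ has a nonempty ambiguity set $\mathcal P_{i,s,\boldsymbol a}$ around each nominal row $P^0_{s,\boldsymbol a}$. Nature observes the history and the joint action, then selects a row from this set. Define

$$\underline g_i^\pi(s)=\inf_{\text{nature}}\liminf_{n\to\infty}\frac1n\mathbb E_s\sum_{t<n}r_i(S_t,\boldsymbol A_t),\qquad 
\mathrm{Gap}_{\rm av}(\pi)=\max_i\sup_{s,\mu_i}\big[\underline g_i^{(\mu_i,\pi_{-i})}(s)-\underline g_i^\pi(s)\big],$$

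where $\mu_i$ ranges over history-dependent deviations.

**Optimal-response span.** For bounded $h$, let $\mathrm{sp}(h)=\sup h-\inf h$ and

$$Q_i(h;s,\boldsymbol a)=r_i(s,\boldsymbol a)+\inf_{p\in\mathcal P_{i,s,\boldsymbol a}}p^\top h .$$

The *evaluation operator* averages $Q_i$ over the joint action. The *response operator* $T_i^{\pi_{-i}}$ averages over the opponents' actions and maximizes over $a_i$. Following Anonymous (2027), set

$$H_{\mathrm R}=\max_i\ \sup_{\pi_{-i}\text{ stationary}}\ \inf\big\{\max\{1,\mathrm{sp}(h)\}:\ \rho\mathbf 1+h=T_i^{\pi_{-i}}h\text{ for some }\rho\in\mathbb R\big\}.$$

**Divergence balls.** Let $f$ be convex and lower semicontinuous on $[0,\infty)$ and finite on $(0,\infty)$, with $f(1)=0$. Write $b=\lim_{x\to\infty}f(x)/x$ and

$$D_f(p\|q)=\sum_{s:q(s)>0}q(s)f\big(p(s)/q(s)\big)+b\,p_{\rm out},$$

where $p_{\rm out}$ is the mass of $p$ outside the support of $q$. All balls are taken in the full simplex.

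- We call $f$ *superlinear* if $b=\infty$. Examples are forward KL and Pearson.
- We call $f$ *smooth with finite slope* if $b<\infty$ and $f$ is strictly convex and differentiable on $(0,\infty)$. Examples are reverse KL, squared Hellinger and reverse Pearson, with $f(x)=-\log x$, $(\sqrt x-1)^2$ and $(1-x)^2/x$.
- TV corresponds to $f(x)=|x-1|/2$ and belongs to neither class.

For $b<\infty$, the ball of radius $f(1-\sigma)+b\sigma$ is said to have *escape probability* $\sigma\in(0,1)$. Since $f(x+y)\le f(x)+by$ for $y\ge0$, this ball contains

$$(1-\sigma)q+\sigma\delta_s\qquad\text{for every }s\in\mathcal S. \tag{1}$$

For TV the radius equals $\sigma$. For the three smooth examples, this parametrization covers every positive radius at which the ball is not the whole simplex.

## 3 Bounded Span without Stationary Equilibria

**Theorem 3.1.** *Fix either*

*(i) a smooth divergence with finite slope and $\sigma\in(0,1)$, or*

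*(ii) total variation and two distinct radii $\sigma,\sigma'\in(0,1/2]$.*

*There are a constant $c_0>0$ and a countable-state, two-player, two-action, turn-based DR-MG with $H_{\mathrm R}=1$ such that, for every $T\ge1$ and every $T$-periodic profile $\pi$,*

$$\mathrm{Gap}_{\rm av}(\pi)\ge c_0/T .$$

*The players share their ambiguity sets, and each nominal row has at most five successors. In case (i), every ball has escape probability $\sigma$. In case (ii), the radius is $\sigma'$ at one state and $\sigma$ at all others. For $T=1$, the bound also holds if deviations and nature are restricted to be stationary.*

The constant $c_0$ depends on the divergence and radii, and we do not optimize it. The example also rules out the two usual routes to an equilibrium, truncation and discounting.

**Corollary 3.2.** *For the game of Theorem 3.1, the following hold.*

*(a) It has nested finite truncations $\mathcal M_1\subset\mathcal M_3\subset\cdots$, each closed under nominal transitions and with $H_{\mathrm R}=1$. Any two stationary profiles with gap below $c_0$ in different truncations differ by at least $1/20$ in an action probability at a common state.*

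*(b) Every stationary profile has unnormalized statewise $\gamma$-discounted Nash gap at least $c_0/(1-\gamma)-1$.*

**Proof architecture.** Nature sends probability to a player's worst state. The player's gain is therefore governed by a supremum of losses over infinitely many states, which we call the player's *level*. This supremum is discontinuous under pointwise convergence of policies.

We build a chain of layers carrying two signals, $A$ and $B$. If $A$ is moderately large in one layer, it is nearly one in all later layers. Hence $\sup_kA_k$ avoids an interval. This supremum sets player 1's level, and one special transition row makes the level relevant to that player's decisions at the start of the chain. Player 1 starts $A$ if the level is low, and starts $B$, which suppresses $A$, if it is high. Neither choice is consistent.

The main difficulty is specific to average reward. A discounted equilibrium constrains play at every state, whereas here the Nash gap gives one scalar inequality per player. A single state with an unavoidably large loss can excuse mistakes at all other states. We exclude this by a bootstrap. A crude bound on the levels makes the two signals nearly exclusive. Exclusivity lets each player attain a much lower level, and that level is small enough to force both signals along the chain.

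Appendix C reduces the robust game to a nearly linear system. Appendix D constructs and analyzes the chain.

## 4 When Does a Stationary Equilibrium Exist?

A family of measures is *tight* if, for each $\eta>0$, there is a finite set outside which every member has mass at most $\eta$.

**Theorem 4.1.** *A countable-state DR-MG has a stationary profile with $\mathrm{Gap}_{\rm av}=0$ in either of the following cases.*

*(A) Every local ambiguity set is tight and $H_{\mathrm R}<\infty$. Finite-radius balls of a superlinear divergence are tight.*

*(B) Each player $i$ has TV balls with one radius $\sigma_i\in(0,1)$ at all rows.*

The proof is in Appendix B. In case (B), the worst state contributes the same constant to every action and drops out of all incentives. Together, the two theorems give the following picture.

| Ambiguity, with $H_{\mathrm R}<\infty$ | Common radius | Row-dependent radii |
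|---|---|---|
| Forward KL, Pearson | stationary equilibrium exists | stationary equilibrium exists |
| Total variation | stationary equilibrium exists | can fail even approximately |
| Reverse KL, Hellinger, reverse Pearson | can fail even approximately | can fail even approximately |

## 5 Periodic Profiles and Tightness

**Theorem 5.1.** *Suppose that, for some $\sigma>0$, every local ambiguity set of a countable-state DR-MG contains the rows (1), with $q$ its nominal row. Then for every $T$ there is a $T$-periodic profile with gap at most $1/(\sigma T)$. There is also a Markov profile with gap zero.*

The games of Theorem 3.1 satisfy this hypothesis, with $\min\{\sigma,\sigma'\}$ in case (ii). Their best $T$-periodic gap is therefore $\Theta(1/T)$.

## 6 Conclusion

On countable state spaces, bounded response span ensures stationary equilibria under tight ambiguity, but not under the standard divergences that let nature leave the nominal support. Constant-radius TV is an exception. These results are consistent with the theorem of Anonymous (2027) and show that its finiteness assumption cannot simply be dropped. Our lower bound concerns profiles that depend on the state and a clock. It does not address finite-memory strategies that react to past play.

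## REFERENCES

Anonymous. Span-based analysis of distributionally robust average-reward Markov games. Submission to ICLR, 2027.

C. Daskalakis, N. Golowich, and K. Zhang. The complexity of Markov equilibrium in stochastic games. *COLT*, 2023.

A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. *FOCS*, 2022.

A. Federgruen. On N-person stochastic games with denumerable state space. *Advances in Applied Probability*, 10(2), 1978.

J. Gai and L. Shi. Taming the curses of multiagency in robust Markov games with large state space through linear function approximation. arXiv:2605.03125, 2026.

I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the AMS*, 3(1), 1952.

Y. Jin, V. Muthukumar, and A. Sidford. The complexity of infinite-horizon general-sum stochastic games. *ITCS*, 2023.

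E. Kardeş, F. Ordóñez, and R. W. Hall. Discounted robust stochastic games and an application to queueing control. *Operations Research*, 59(2), 2011.

Y. Levy. Discounted stochastic games with no stationary Nash equilibrium: Two examples. *Econometrica*, 81(5), 2013. Corrigendum with A. McLennan, 83(3), 2015.

Z. Roch and Y. Wang. Distributionally robust Markov games with average reward. *ICML*, 2026.

S. Wang and N. Si. Bellman optimality of average-reward robust Markov decision processes with a constant gain. arXiv:2509.14203, 2025.

S. Yablo. Paradox without self-reference. *Analysis*, 53(4), 1993.

## A Related Work

**Existence.** Theorem 4.1 combines the product-topology argument of Federgruen (1978), the span comparison of Wang & Si (2025), and the vanishing-discount argument and TV decomposition of Anonymous (2027). Theorem 5.1 is backward induction with restarts. We include both to delimit the counterexample. Gai & Shi (2026) obtain robust equilibria on possibly infinite state spaces in a finite-horizon model.

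**Nonexistence.** Roch & Wang (2026, Lemma 3.1) give a finite multichain DR-MG without a stationary equilibrium. The condition $H_{\mathrm R}<\infty$ excludes all finite examples. Levy (2013) gives a non-robust discounted game without measurable stationary approximate equilibria, using a continuum of states. Our games are countable and have bounded span. By Theorem 4.1(A), no non-robust example has both properties.

**Techniques.** Passing signals through action probabilities is standard in hardness reductions for stochastic games (Daskalakis et al., 2023; Jin et al., 2023). Our amplification of intermediate signals resembles the purification gate of Deligkas et al. (2022), and the final contradiction resembles the paradox of Yablo (1993). The additional work here is to enforce infinitely many gates through one average-reward inequality per player.

## B Verification and Existence

**Lemma B.1.** *Let $\pi$ be $T$-periodic. Suppose bounded functions $h_t$ and scalars $\rho_t$ are $T$-periodic and satisfy $h_t+\rho_t\mathbf 1=F_th_{t+1}$. Put $\bar\rho=T^{-1}\sum_{t<T}\rho_t$.*

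*If $F_t$ is player $i$'s evaluation operator for $\pi_t$, then $\underline g_i^\pi\equiv\bar\rho$. If it is the response operator, the best-response payoff is $\bar\rho$ and any greedy response attains it. For $T=1$, the same holds with stationary deviations and nature.*

*Proof.* Under the evaluated policy, or a greedy response, every admissible choice by nature gives

$$\mathbb E[r_i+h_{t+1}(S_{t+1})\mid\text{history}]\ge h_t(S_t)+\rho_t.$$

Telescoping gives payoff at least $\bar\rho$. Conversely, for each phase, state and joint action, let nature choose a row within $\eta$ of the infimum. The reverse inequality then holds up to $\eta$, and in the response case it holds for every deviation. Telescope and let $\eta\downarrow0$. For $T=1$, all these choices are stationary. □

**Lemma B.2.** *Let each $\mathcal Q_{i,s,\boldsymbol a}$ be a nonempty tight family of nonnegative measures of mass at most $\beta<1$. There are a stationary $\pi$ and bounded $v_i\ge0$ such that, at every $s$, $\pi(s)$ is a Nash equilibrium with payoffs $v_i(s)$ of the one-shot game*

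$$r_i(s,\boldsymbol a)+\inf_{w\in\mathcal Q_{i,s,\boldsymbol a}}w^\top v_i .$$

*Proof.* The pairs $(\pi,v)$ with $0\le v_i\le(1-\beta)^{-1}$ form a compact convex set in the product topology. Tightness makes each one-shot payoff continuous on this set. Map $(\pi,v)$ to the statewise best replies and their values. This correspondence preserves the set and has a closed graph and nonempty convex values. It has a fixed point by Glicksberg (1952). □

*Proof of Theorem 4.1.* (A) Apply Lemma B.2 with $\mathcal Q=\gamma\mathcal P$ to obtain $(\pi^\gamma,v^\gamma)$. Fix $H>H_{\mathrm R}$ and a Bellman solution $(\rho,h)$ against $\pi^\gamma_{-i}$ with $0\le h\le H$. The outer functions in

$$\frac{\rho}{1-\gamma}+h-H\ \le\ v_i^\gamma\ \le\ \frac{\rho}{1-\gamma}+h \tag{2}$$

are a subsolution and a supersolution of the discounted response equation. Monotonicity and contraction prove (2).

Hence $v_i^\gamma-\inf v_i^\gamma$ takes values in $[0,2H]$, and $(1-\gamma)\inf v_i^\gamma\in[0,1]$. Along some sequence $\gamma\uparrow1$, these quantities and $\pi^\gamma$ converge pointwise. Tightness lets us pass to the limit in both the evaluation and the response equations. Lemma B.1 then gives gap zero.

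For superlinear $f$, subtract a supporting line at $1$, so that $f\ge0$. Every $p$ in a ball of radius $\varrho$ satisfies $p(E)\le Mq(E)+\varrho\sup_{x\ge M}x/f(x)$ for all sets $E$ and all large $M$. This proves tightness.

(B) The TV ball about $q$ consists of the measures $w+\sigma_ip'$, where $p'$ is a probability measure, $0\le w\le q$, and $w(\mathcal S)=1-\sigma_i$. Thus

$$\inf_p p^\top h=\sigma_i\inf h+\inf_w w^\top h .$$

The measures $w$ form a tight family. Lemma B.2 gives $(\pi,v)$, and $(\sigma_i\inf v_i,\,v_i)$ solves both constant-gain equations for player $i$. Apply Lemma B.1. □

*Proof of Theorem 5.1.* Set $J_{i,0}=0$. At each state, choose a Nash equilibrium of the one-shot game $Q_i(J_{i,n};s,\cdot)$, and call its payoffs $J_{i,n+1}(s)$. By (1),

$$\inf J_{i,n}\le J_{i,n+1}\le1+\sigma\inf J_{i,n}+(1-\sigma)\sup J_{i,n}.$$

Induction gives $\mathrm{sp}(J_{i,n})\le1/\sigma$.

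Play these equilibria in reverse order during a block of $n$ steps. From any starting state, player $i$ receives at least $\inf J_{i,n}$ in expectation. Nature can hold any deviation to $\sup J_{i,n}$ plus an arbitrarily small error. Repeating blocks of length $T$ therefore gives gap at most $1/(\sigma T)$.

With block lengths $1,2,3,\dots$, the two bounds differ by $O(\sqrt N)$ over the first $N$ steps, including the unfinished block. The gap is then zero. □

## C From Robust Games to Linear Schemes

We work with costs $c_i\in[-2,2]$ and rewards $r_i=(2-c_i)/4$. For a row and a bounded function $\ell$, let $\Phi(\ell)=\sup_pp^\top\ell$ over its ball. Put $\bar\sigma=1-\sigma$ and $\chi=\min\{\sigma,\sigma'\}/2$, with $\sigma'=\sigma$ in case (i).

### C.1 Schemes and their games

A *scheme* has a countable set $\mathcal I$ of inner states, including a *meter* $e$. It also has nonempty countable sets $\mathcal U_1,\mathcal U_2$ of *audit states*. These three sets are disjoint. At each state, at most one player chooses an action. Every action $a$ at a state $s\ne e$ has:

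- costs $\hat c_i(s,a)\in[-1,1]$;
- finitely supported weights $W(s,a;\cdot)\ge0$ on $\mathcal I$, with total at most $\bar\sigma$.

Given a scale $\theta\in(0,1]$, we form a game by adding two states $o,o'$. At a scheme state $s\ne e$, player $i$ pays

$$\mathbf 1\{s\in\mathcal U_i\}+\theta\,\hat c_i(s,a).$$

Let $q$ equal $W(s,a;\cdot)/\bar\sigma$ on $\mathcal I$, with its remaining mass on $o$. The states $o$ and $o'$ use $q=\delta_o$ and cost both players $0$ and $u$, respectively. The meter costs both players $c_e$. Lemma C.1 fixes $u$ and $c_e$. The nominal rows are as follows.

| | States other than $e$ | Meter $e$ |
|---|---|---|
| Case (i) | $q$ | $(\delta_o+\delta_{o'})/2$ |
| Case (ii) | $\bar\sigma q+\sigma\delta_{o'}$, radius $\sigma$ | $\delta_o$, radius $\sigma'$ |

No nominal transition enters an audit state.

### C.2 Worst-case expectations

Write $\lambda=\sup\ell$. Call a bounded function $\ell$ *$m$-regular* if $\ell(o)=0$, $\ell(o')=u$, $|\ell|\le m$ on $\mathcal I$, and $|\lambda-1|\le m$.

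**Lemma C.1.** *There are $u\in[-1,\chi/4]$, $c_e\in[-1,1]$ and $\Delta$ with $0<|\Delta|<1$, depending only on the divergence and radii, with the following properties. As $m\downarrow0$, uniformly over schemes, rows and $m$-regular $\ell$,*

$$\Phi(\ell)=\sigma\lambda+\bar\sigma q^\top\ell+o(m)\quad\text{away from }e, \tag{3}$$

$$c_e+\Phi(\ell)=\sigma\lambda+\Delta(\lambda-1)+o(m)\quad\text{at }e. \tag{4}$$

*Equation (3) is exact when $q=\delta_o$. For small $m$, every row and all $m$-regular $\ell,\ell'$ satisfy*

$$\Phi(\ell)-\Phi(\ell')\ge(1-\chi)\inf(\ell-\ell')+\chi(\lambda-\lambda'). \tag{5}$$

*Proof.* For small $m$, the supremum $\lambda$ is approached at audit states, which lie outside every nominal support.

*Case (ii).* Take $u=-1$. Nature moves mass from the successor with the smallest $\ell$ to states approaching $\lambda$. Away from $e$ it removes exactly the mass on $o'$, giving (3) without error. At $e$ we have $\Phi(\ell)=\sigma'\lambda$. Take $\Delta=\sigma'-\sigma$ and $c_e=-\Delta$.

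*Case (i).* Put $\psi(x)=f(x)-f(\bar\sigma)-f'(\bar\sigma)(x-\bar\sigma)\ge0$ and $b_0=b-f'(\bar\sigma)>0$. The ball constraint rearranges to

$$\sum_{s:q(s)>0}q(s)\,\psi\big(p(s)/q(s)\big)\le b_0(\sigma-p_{\rm out}). \tag{6}$$

In particular $p_{\rm out}\le\sigma$. Together with (1), this proves exactness for $q=\delta_o$.

By strict convexity, each $\zeta>0$ has a constant $C_\zeta$ with $|x-\bar\sigma|\le\zeta+C_\zeta\psi(x)$ for all $x\ge0$. If $|\ell|\le m$ on the support of $q$, then (6) gives

$$p^\top\ell\le p_{\rm out}\lambda+\bar\sigma q^\top\ell+m\zeta+mC_\zeta b_0(\sigma-p_{\rm out}).$$

Once $mC_\zeta b_0\le\lambda$, the right side is at most $\sigma\lambda+\bar\sigma q^\top\ell+m\zeta$. The rows (1) give the matching lower bound, proving (3).

For the meter, define the nondecreasing convex function $G(x)=\sup_p\{p(o')+xp_{\rm out}\}$ for $x>0$. The estimate just proved, applied with $\ell(o')=m=1/x$ and $\lambda=1$, shows that $G(x)-\sigma x\to\bar\sigma/2$ as $x\to\infty$.

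This limit is strictly exceeded at every $x$. Indeed, take $p(o')=(\bar\sigma+y)/2$ and $p_{\rm out}=\sigma-y/(4x)$, with the remaining mass on $o$. As $y\downarrow0$, the left side of (6) is $o(y)$ by differentiability, so this row is eventually feasible. Its objective is $\sigma x+\bar\sigma/2+y/4$.

A convex function that stays strictly above its finite limit at infinity has negative derivative wherever it is differentiable. Choose $u\in(0,\chi/4]$ such that $G$ is differentiable at $1/u$. Since $\Phi(\ell)=uG(\lambda/u)$ at the meter, (4) holds with

$$\Delta=G'(1/u)-\sigma\in[-\sigma,0),\qquad c_e=\sigma-uG(1/u).$$

*Inequality (5).* In both cases, $\Phi(\ell')\ge2\chi\lambda'-m$, while $p^\top\ell'\le p_{\rm out}\lambda'+\max\{m,\chi/4\}$. For small $m$, every nearly maximizing row for $\ell'$ therefore has $p_{\rm out}\ge\chi$. Move all this outside mass to an audit state where $\ell$ is nearly $\lambda$. The divergence is unchanged. Up to an arbitrarily small error,

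$$\Phi(\ell)-\Phi(\ell')\ge(1-p_{\rm out})\inf(\ell-\ell')+p_{\rm out}(\lambda-\lambda').$$

Since $\lambda-\lambda'\ge\inf(\ell-\ell')$, this implies (5). □

### C.3 The Nash gap controls the level at every time

Extend periodic profiles to all integer times, and put $C=2/\min\{\sigma,1-|\Delta|\}$.

**Lemma C.2.** *For every $\xi\in(0,1]$ there is $\theta>0$ such that the game of any scheme has $H_{\mathrm R}=1$ and the following property.*

*For each player $i$ and $T$-periodic $\pi$, there are $T$-periodic functions $v_t$ on the scheme's states, with $|v_t|\le C$ and levels $\Lambda_t=\sup_{\mathcal U_i}v_t$. Up to errors of absolute value at most $\xi$, they satisfy*

$$v_t(s)=\sum_a\pi_t(a\mid s)\Big[\hat c_i(s,a)+\sum_{s'}W(s,a;s')v_{t+1}(s')\Big]\quad(s\ne e),\qquad v_t(e)=\Delta\Lambda_{t+1}. \tag{7}$$

*There are also $v_t^*,\Lambda_t^*$ with the same properties, where the average is replaced by a minimum at player $i$'s decision states. Moreover,*

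$$\mathrm{Gap}_{\rm av}(\pi)\ge\frac{\chi\theta}{4T}\max_t(\Lambda_t-\Lambda_t^*). \tag{8}$$

*Proof.* Let $\mathcal L$ consist of the functions with $\ell(o)=0$, $\ell(o')=u$, and $\ell=\mathbf 1_{\mathcal U_i}+\theta v$ elsewhere, where $|v|\le C$. For small $\theta$, they are $C\theta$-regular and $\lambda=1+\theta\sup_{\mathcal U_i}v$. Choose $\theta$ so that (5) holds and the errors in (3) and (4) are at most $\theta\xi$.

Let $\mathcal T_t$ and $\mathcal T_t^*$ be the evaluation and response operators for costs. Consider the maps $\ell\mapsto\mathcal T_t\ell-\sigma\lambda$ and $\ell\mapsto\mathcal T_t^*\ell-\sigma\lambda$. They preserve the values at $o,o'$, and they act on $v$ by the right sides of (7) and its starred version, up to $\xi$. Since $2+\bar\sigma C\le C$ and $1+|\Delta|C\le C$, they preserve $\mathcal L$.

Applying (5) in both directions shows that these maps contract span distances by the factor $1-\chi$. Span distance is a complete metric on $\mathcal L$. Banach's theorem, applied over one period, gives periodic solutions

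$$\ell_t+\sigma\lambda_{t+1}=\mathcal T_t\ell_{t+1},\qquad \ell_t^*+\sigma\lambda^*_{t+1}=\mathcal T_t^*\ell^*_{t+1}.$$

These yield $v_t$ and $v_t^*$. For stationary opponents, $-\ell^*/4$ is an optimal bias of span at most one. Hence $H_{\mathrm R}=1$.

Put $d_t=\inf(\ell_t-\ell_t^*)$ and $z_t=\lambda_t-\lambda_t^*$. Then $d_t\le z_t$, and evaluating at $o$ gives $d_t\le0$. Using $\mathcal T_t^*\le\mathcal T_t$ and (5),

$$d_t+\sigma z_{t+1}\ge d_{t+1}+\chi(z_{t+1}-d_{t+1}).$$

Summing over one period gives $\sigma\sum_tz_t\ge\chi\sum_t(z_t-d_t)\ge\chi\max_tz_t$. By Lemma B.1, player $i$'s gap is $\frac{\sigma}{4T}\sum_tz_t$. Since $z_t=\theta(\Lambda_t-\Lambda_t^*)$, this proves (8). □

## D Proof of Theorem 3.1

### D.1 The scheme

Set

$$\nu=10^{-10},\quad L_x=0.4\nu,\quad L_y=0.6\nu,\quad w_0=\bar\sigma^3/10,\quad \omega=w_0^2\Delta .$$

Thus $0<|\omega|\le1/100$. A small $\kappa\in(0,w_0]$ is fixed below, and we use Lemma C.2 with $\xi=\kappa^5$. All $O(\cdot)$ constants depend only on the divergence and radii. In particular, they are independent of $\kappa$, the layer, the period and the profile.

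**Reads.** An action *reads $s'$ with weight $w$ and delay $d$* if it leads to $s'$ through $d-1$ private, costless relay states. The first link has weight $w/\bar\sigma^{d-1}$ and the others have weight $\bar\sigma$. In (7), this read contributes $w\,v_{t+d}(s')+O(\xi)$. Each action below has at most three reads, with $w\le w_0$ and $d\le3$. Its total weight is therefore below $\bar\sigma$, and its nominal support has at most five states.

**Layers.** Layer $0$ has states $x_0,y_0$, and layer $k\ge1$ has states $x_k,x_k',y_k$. Player 1 owns the even layers and player 2 the odd layers. At each of these states, the owner chooses to *fire* or *pass*. Assign heights

$$\mathrm{ht}(e)=-1,\quad \mathrm{ht}(x_k')=3k-1,\quad \mathrm{ht}(x_k)=3k,\quad \mathrm{ht}(y_k)=3k+1.$$

A read between these states has delay equal to the height difference. All unlisted costs are zero. For $k\ge1$, the actions are as follows, with weights in parentheses.

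| State | Passing reads | Firing reads | Firing cost to owner | Firing cost to other player |
|---|---|---|---|---|
| $x_k'$ | $x_{k-1}$ $(\kappa)$ | nothing | $\kappa^2/20$ | $1$ |
| $x_k$ | $x_{k-1}$ $(\kappa)$ | $x_k'$ $(\kappa)$ | $\kappa^2/20$ | $0$ |
| $y_k$ | $y_{k-1}$ $(10\nu\kappa^3)$ | $x_k$ $(\kappa)$ and $x_k'$ $(\kappa)$ | $0$ | $1$ |

In layer $0$, firing costs player 2 the amount $\kappa$ at $x_0$ and $1$ at $y_0$. At each of these two states, one action reads $e$ with weight $w_0$. The other reads nothing and costs player 1 the amount $w_0\Delta\kappa^4L_x$ at $x_0$ and $w_0\Delta\kappa^4L_y$ at $y_0$. If $\Delta>0$, the action reading $e$ is firing at $x_0$ and passing at $y_0$. If $\Delta<0$, both assignments are reversed.

**Audits.** For each $k\ge1$, the owner of layer $k$ has three audit states:

- one reading $x_k$ and one reading $x_k'$, each with weight $\kappa^2$ and own cost $-\kappa^4/20$;
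- one reading $y_k$ with weight $\kappa$.

For each odd $k$, player 1 also has an audit state reading $x_k$ with weight $\nu\kappa^3$. All these reads have delay one. Finally, every audit state of player 1 additionally reads $y_0$ with delay one and $x_0$ with delay two, each with weight $w_0$.

### D.2 Signals and tests

Fix a $T$-periodic profile. *Diagonal $\tau$* consists of each layer state $s$ at time $\tau-\mathrm{ht}(s)$. Reads between layer states stay on one diagonal. On a given diagonal, let $\alpha_k,\alpha_k',B_k$ be the firing probabilities at $x_k,x_k',y_k$. Set $A_0=\alpha_0$, and for $k\ge1$ define

$$A_k=\alpha_k\alpha_k',\qquad X_k=\frac{\alpha_k}{20}+(1-\alpha_k)A_{k-1},\qquad X_k'=\frac{\alpha_k'}{20}+(1-\alpha_k')A_{k-1},$$

$$Y_k=B_k(X_k+X_k')+10\nu(1-B_k)B_{k-1}.$$

Minimizing over the owner's choices in layer $k$ gives

$$X_k^*=\min\{1/20,\,A_{k-1}\},\qquad Y_k^*=\min\{2X_k^*,\,10\nu B_{k-1}\}.$$

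The *tests* associated with the four kinds of audit state are

$$X_k-\tfrac1{20},\qquad X_k'-\tfrac1{20},\qquad Y_k,\qquad \nu A_k\ \ (k\text{ odd}).$$

At time $t$, an audit of state $s$ evaluates its test on diagonal $t+1+\mathrm{ht}(s)$. Let $V^i_t$ be the supremum of player $i$'s tests at time $t$. Define $V_t^{i*}$ by replacing $X_k,X_k',Y_k$ with $X_k^*,X_k^*,Y_k^*$. Then $0\le V_t^{i*}\le V_t^i$.

Let $L_t=\Lambda_t/\kappa^4$ and $L_t^*=\Lambda_t^*/\kappa^4$ be player 1's normalized levels. With $L=L_{\tau+2}$ and $A_0,B_0$ taken on diagonal $\tau$, define the layer-0 regret

$$R_\tau=A_0(L-L_x)_++(1-A_0)(L_x-L)_++B_0(L_y-L)_++(1-B_0)(L-L_y)_+ .$$

Finally, put $F(L)=\min\{\omega L,\omega L_x\}+\min\{\omega L,\omega L_y\}$ and $\eta=\nu^4$.

**Lemma D.1.** *For sufficiently small $\kappa$, set $c_0=\chi\theta\kappa^5/4$. If $\mathrm{Gap}_{\rm av}(\pi)<c_0/T$, then for all $i,t,\tau$,*

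$$V_t^i\le V_t^{i*}+\eta,\qquad R_\tau\le\eta,\qquad |L_t-V_t^1-F(L_{t+4})|\le\eta. \tag{9}$$

*Proof.* We first estimate either player's $v$. The same estimates apply to $v^*$.

Since $|v|\le C$, the table gives $v(x_k)=O(\kappa)$ for both players when $k\ge1$. It also gives $v(x_k'),v(y_k)=O(\kappa)$ for the owner. Substituting these bounds and the layer-0 equations into the audit equations yields

$$\max_t|\Lambda_t|\le O(\kappa^2)+2|\omega|\max_t|\Lambda_t|.$$

Hence $\Lambda_t$ and $v_t(e)$ are $O(\kappa^2)$. In particular, the owner's values are $O(\kappa)$ in every layer, including layer $0$.

For the player who does not own layer $k$, equation (7) now gives, on each diagonal,

$$v(x_k')=\alpha_k'+O(\kappa),\qquad v(x_k)=\kappa A_k+O(\kappa^2),\qquad v(y_k)=B_k+O(\kappa).$$

The last two estimates include $k=0$. The owner of layer $k\ge1$ does not own layer $k-1$. For that player we therefore obtain, in order,

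$$v(x_k')=\kappa^2X_k'+O(\kappa^3),\qquad v(x_k)=\kappa^2X_k+O(\kappa^3),\qquad v(y_k)=\kappa^3Y_k+O(\kappa^4).$$

For $v^*$, these hold with the starred quantities. Apart from its layer-0 reads, each audit state thus has value $\kappa^4$ times its test, up to $O(\kappa^5)$.

Player 1's audits at time $t$ read layer $0$ on diagonal $t+2$. That layer reads the meter at time $t+3$, where $v_{t+3}(e)=\Delta\kappa^4L_{t+4}+O(\kappa^5)$. Splitting each layer-0 value into its minimum over actions and its regret gives

$$L_t=V_t^1+F(L_{t+4})+|\omega|R_{t+2}+O(\kappa),\qquad L_t^*=V_t^{1*}+F(L^*_{t+4})+O(\kappa). \tag{10}$$

Player 2's normalized levels are $V_t^2+O(\kappa)$ and $V_t^{2*}+O(\kappa)$.

By (8), each normalized level exceeds its starred counterpart by at most $\kappa$. This gives $V_t^2-V_t^{2*}=O(\kappa)$. For player 1, put

$$D_t=L_t-L_t^*\le\kappa,\qquad E_t=V_t^1-V_t^{1*}+|\omega|R_{t+2}\ge0.$$

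Since $F$ is $1/50$-Lipschitz, (10) gives $|D_t-E_t|\le|D_{t+4}|/50+O(\kappa)$. The two sign conditions imply $\max_t|D_t|=O(\kappa)$, and hence $E_t=O(\kappa)$. Both $V_t^1-V_t^{1*}$ and $R_{t+2}$ are nonnegative, so both are $O(\kappa)$. Taking $\kappa$ small proves (9). □

### D.3 The inequalities are inconsistent

Suppose that (9) holds. Every test on every diagonal appears in some $V_t^i$.

**Step 1: the signals are nearly exclusive.** Every starred test is at most $10\nu$, so every test is at most $11\nu$. For $k\ge1$,

$$Y_k\ge B_k(\alpha_k+\alpha_k')/20\ge B_k\sqrt{A_k}/10.$$

Consequently, on every diagonal,

$$B_k\sqrt{A_k}\le110\nu. \tag{11}$$

This also holds for $k=0$, because $\eta\ge R_\tau\ge(L_y-L_x)\min\{A_0,B_0\}$ gives $\min\{A_0,B_0\}\le5\nu^3$.

**Step 2: exclusivity improves the level bound.** By (11),

$$Y_{k+1}^*\le\min\{2A_k,10\nu B_k\}\le\big(200\nu^2A_kB_k^2\big)^{1/3}\le(200\cdot110^2\,\nu)^{1/3}\,\nu<\nu/10 .$$

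Let $\bar A$ be the supremum of $A_k$ over all layers and diagonals. Then

$$V_t^{2*}\le\nu/10,\qquad V_t^{1*}\le\nu\max\{1/10,\bar A\}. \tag{12}$$

In particular, every test is at most $2\nu$. Since $|F(L)|\le\max\{|L|,\nu\}/50$, the last inequality of (9) gives $\max_t|L_t|\le3\nu$, and then

$$|L_t-V_t^1|\le\nu/10. \tag{13}$$

**Step 3: both signals propagate.** Suppose $A_{k-1}\ge0.1$. The bound

$$X_k-\tfrac1{20}=(1-\alpha_k)\big(A_{k-1}-\tfrac1{20}\big)\le2\nu$$

gives $\alpha_k\ge1-40\nu$. The same holds for $\alpha_k'$, so $A_k\ge0.9$.

Suppose instead that $B_{k-1}\ge1/2$. Then $2\nu\ge Y_k\ge5\nu(1-B_k)$, so $B_k\ge1/2$.

**Step 4: the signal $A$ cannot be large anywhere.** Suppose $A_j\ge0.1$ on diagonal $\tau$. Choose $k>j$ such that $2T$ divides $k+1$. Then $k$ is odd, and Step 3 gives $A_k\ge0.9$ on this diagonal.

At time $\tau+2$, player 1's test $\nu A_k$ is evaluated on diagonal $\tau+3(k+1)$, which agrees with diagonal $\tau$ by periodicity. Hence $V^1_{\tau+2}\ge0.9\nu$, and (13) gives $L_{\tau+2}\ge0.8\nu$. It follows that

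$$\eta\ge R_\tau\ge0.2\nu(1-B_0),$$

so $B_0\ge1/2$ on diagonal $\tau$. Step 3 gives $B_k\ge1/2$, contradicting (11). Thus $A_j<0.1$ in every layer and on every diagonal.

**Step 5: the signal $A$ cannot be small everywhere.** Suppose $\bar A\le0.2$. By (9), (12) and (13), $L_t\le0.3\nu+\eta$ for all $t$. Then

$$R_\tau\ge(1-A_0)(L_x-L_{\tau+2})\ge0.8\,(0.1\nu-\eta)>\eta,$$

contradicting (9).

Steps 4 and 5 are incompatible. By Lemma D.1, every $T$-periodic profile has gap at least $c_0/T$. Lemma C.2 gives $H_{\mathrm R}=1$, and Lemma B.1 gives the assertion about stationary deviations and nature. This proves Theorem 3.1. □

### D.4 Proof of Corollary 3.2

(a) For odd $K$, let $\mathcal M_K$ be the game of the scheme with layers $0,\dots,K$ and their relays and audits. The constants in Lemmas C.2 and D.1 are unchanged. Consider a stationary profile with gap below $c_0$. All diagonals coincide, so Step 4 applies with $k=K$ and gives $A_j<0.1$ for every $j<K$. Step 5 then forces $A_K>0.2$. In any larger truncation, the same argument gives $A_K<0.1$. Since $A_K=\alpha_K\alpha_K'$, one of these two probabilities differs by at least $1/20$.

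(b) Let $v^\pi$ and $v^\star$ be a player's discounted evaluation and response values. The lower bound in (2), with $H=1$, shows that the optimal gain is at most $(1-\gamma)(\inf v^\star+1)$. The undiscounted evaluation operator maps $v^\pi$ to at least $v^\pi+(1-\gamma)\inf v^\pi$. Telescoping shows that the played gain is at least $(1-\gamma)\inf v^\pi$. This recovers the reduction of Anonymous (2027, Theorem 3.4) for our game:

$$c_0\le\mathrm{Gap}_{\rm av}(\pi)\le(1-\gamma)\big[1+\mathrm{Gap}_\gamma(\pi)\big],$$

where $\mathrm{Gap}_\gamma(\pi)$ is the largest value of $\sup_s(v^\star-v^\pi)$ over the two players. □
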